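# Short proofs of the splitting-index bounds for active learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dasgupta bounded the sample complexity of active learning by a local, target-dependent splitting index. He deduced that homogeneous linear separators in $\mathbb{R}^d$ can be learned from $\tilde O(d\log^2 1/\epsilon)$ labels under near-uniform distributions. We give shorter proofs of both steps, at full strength and with explicit constants. The general bound follows from one inequality for a potential function. The splitting index of linear separators follows by rotating a Gaussian vector to its negative and counting sign changes.

## 1 Introduction

An active learner sees unlabeled data and chooses which labels to buy. Dasgupta [3] showed that its cost is governed by two numbers: the fraction $\rho$ of far-apart pairs of hypotheses that a good query eliminates, and the probability $\tau$ that a random point is a good query.

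His main result has a general part and a geometric part. The general part [3, Theorem 7] says that, for a class of VC dimension $d$, splittability near the target allows learning with $\tilde O\big(\frac d\rho\log\frac1\epsilon\log\frac1{\epsilon\tau}\big)$ labels. (As there, $\tilde O$ suppresses factors polylogarithmic in $d$, $1/\delta$, $1/\rho$, $\log 1/\epsilon$ and $\log 1/\tau$.) The geometric part [3, Theorem 10 and Corollary 14] says that homogeneous linear separators have $\rho=1/4$ and $\tau=\Omega(\epsilon/\lambda^2)$ under any distribution within a factor $\lambda$ of uniform. We prove both.

For the general part we keep the original algorithm and simplify the accounting. The proof in [3] bounds the length of a phase, makes every round of it succeed with high probability, and then combines the phases. We use one potential for the whole run. It contracts in expectation, so no individual round has to succeed and no phase is analyzed separately.

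The larger saving is in the geometric part. The original proof projects onto a random plane, discards the pairs whose angle collapses, and solves the planar problem. This requires an angle-preservation lemma with several cases, which rests on a further lemma about random orthogonal matrices. We replace all of it by a counting argument and the area of a rectangle. The result is also stronger: it holds for every $\rho<1/2$.

Beyond elementary probability and geometry, we use only the standard bound on covers of a VC class, which [3] also uses.

## 2 Sample complexity bounds

### 2.1 Basic definitions

The setting is that of [3]. A class $\mathcal H$ of $\{0,1\}$-valued functions has VC dimension $1\le d<\infty$. Points are drawn independently from $\mathbb P$, and their hidden labels are given by a target $h^*\in\mathcal H$. The learner has access to the pseudometric
$$\operatorname{dist}(h,h')=\mathbb P\{x:h(x)\ne h'(x)\}.$$
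The error of $h$ is $\operatorname{dist}(h,h^*)$, and $B(h,r)$ denotes the closed ball of radius $r$ about $h$ in $\mathcal H$.

An *edge* is a pair of hypotheses, and its *length* is the distance between them. An edge *survives* a labeled point if both endpoints agree with the label. A point *$\rho$-splits* a finite edge set $Q$ if, for each of its two possible labels, at most $(1-\rho)|Q|$ edges survive. A set $\mathcal S\subset\mathcal H$ is *$(\rho,\epsilon,\tau)$-splittable* if every finite set of edges of length $>\epsilon$ with endpoints in $\mathcal S$ is $\rho$-split by a random point with probability at least $\tau$. The parameters $\rho,\epsilon,\tau,\delta$ lie in $(0,1]$ throughout.

An *$\epsilon_0$-cover* is a subset of $\mathcal H$ with a member within distance $\epsilon_0$ of every hypothesis. There is always one of size at most $2\big(\frac{2e}{\epsilon_0}\ln\frac{2e}{\epsilon_0}\big)^d$ [5]. For $\epsilon_0\le1/100$, this is at most $\epsilon_0^{-2d}$.

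### 2.2 Lower bound

The lower bound of [3] already has a short proof. We recall it for completeness and do not use it later.

**Theorem 1** *Suppose $\mathcal S$ is not $(\rho,\epsilon,\tau)$-splittable, where $\tau<1/2$. If a learner draws fewer than $1/\tau$ points and requests fewer than $1/\rho$ labels, then with probability at least $1/4$ there is a target in $\mathcal S$ on which its error exceeds $\epsilon/2$.*

*Proof.* Let $Q$ witness the failure of splittability. With probability at least $(1-\tau)^{1/\tau}\ge1/4$, every point drawn has a label that eliminates fewer than $\rho|Q|$ edges of $Q$. If the queries receive these labels, some edge survives them all. Either endpoint, as the target, produces these same answers, and the output cannot be within $\epsilon/2$ of both. ∎

### 2.3 Upper bound

Let $D$ consist of those scales $\epsilon/2,\epsilon,2\epsilon,\ldots$ that are less than $1$. Their number is $T=\lceil\log_2(2/\epsilon)\rceil\le2/\epsilon$. For finite $V\subset\mathcal H$, let $E_\Delta(V)$ be the set of edges in $V$ of length $>\Delta$. Here is the algorithm of [3], with its two loops merged and a budget of $L$ queries.

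> Let $V$ be a smallest $\epsilon_0$-cover of $\mathcal H$.
>
> While $E_{\epsilon/2}(V)\neq\emptyset$, for at most $L$ rounds:
> 1. Take the largest $\Delta\in D$ with $E_\Delta(V)\ne\emptyset$.
> 2. Draw $m$ fresh points, and query the one that best splits $E_\Delta(V)$.
> 3. Delete from $V$ the hypotheses that disagree with the answer.
>
> Output any member of $V$ (or any hypothesis, if $V$ is empty).

Let $V_t$ be the value of $V$ after $t$ rounds, held constant once the loop ends. Fix $g\in V_0$ within distance $\epsilon_0$ of $h^*$. Our potential is
$$
Z_t=\begin{cases}\displaystyle\prod_{\Delta\in D}\big(1+|E_\Delta(V_t)|\big)&\text{if } g\in V_t\text{ and }E_{\epsilon/2}(V_t)\ne\emptyset,\\[2mm] 0&\text{otherwise.}\end{cases}
$$
Since $V_t$ only shrinks, $Z_t$ never increases.

**Lemma 2** *Suppose $B(h^*,4\Delta)$ is $(\rho,\Delta,\tau)$-splittable for each $\Delta\in D$. If $\epsilon_0\le\epsilon/2$ and $m\ge1/\tau$, then $\mathbb EZ_{t+1}\le(1-\rho/4)\,\mathbb EZ_t$ for all $t<L$.*

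*Proof.* Condition on the first $t$ rounds. We may assume $Z_t>0$. The next scale $\Delta$ is maximal, so $V_t$ has diameter at most $2\Delta$. Since $V_t$ contains $g$, it lies in $B(h^*,4\Delta)$. The query therefore $\rho$-splits $E_\Delta(V_t)$ with probability at least $1-(1-\tau)^m>1/2$. When it does, the factor $1+q$ of $Z_t$, where $q=|E_\Delta(V_t)|\ge1$, drops to at most
$$1+(1-\rho)q\;\le\;(1-\rho/2)(1+q).$$
No factor ever increases, so the conditional expectation of $Z_{t+1}$ is at most $(1-\rho/4)Z_t$. ∎

**Theorem 3** *Suppose $B(h^*,4\Delta)$ is $(\rho,\Delta,\tau)$-splittable for all $\Delta\ge\epsilon/2$. For suitable $\epsilon_0,m,L$, the output has error at most $\epsilon$ with probability at least $1-\delta$, and*
$$
\#\text{ labels}\;\le\;\frac{42\,dT}{\rho}\ln\frac{200d}{\rho\tau\epsilon\delta},
\qquad
\#\text{ unlabeled points}\;\le\;\frac{84\,dT}{\rho\tau}\ln\frac{200d}{\rho\tau\epsilon\delta}.
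$$

*Proof.* Take
$$
\epsilon_0=\Big(\frac{\rho\tau\epsilon\delta}{200d}\Big)^2,\qquad
m=\Big\lceil\frac1\tau\Big\rceil\le\frac2\tau,\qquad
L=\Big\lceil\frac{20dT}{\rho}\ln\frac1{\epsilon_0}\Big\rceil\le\frac{21dT}{\rho}\ln\frac1{\epsilon_0}.
$$
The algorithm uses at most $L$ labels and $Lm$ points, which gives the stated counts.

If $g\in V_L$ and $Z_L=0$, then $V_L$ has diameter at most $\epsilon/2$, and the output has error at most $\epsilon/2+\epsilon_0\le\epsilon$. Each point drawn separates $g$ from $h^*$ with probability at most $\epsilon_0$. Using $\ln y\le\sqrt y$ and $T\le2/\epsilon$,
$$
\Pr(g\notin V_L)\;\le\;Lm\epsilon_0\;\le\;\frac{42dT}{\rho\tau}\sqrt{\epsilon_0}\;\le\;\frac\delta2 .
$$
A nonzero $Z_L$ is at least $1$, and $Z_0\le|V_0|^{2T}\le\epsilon_0^{-4dT}$. Hence Lemma 2 gives
$$
\Pr(Z_L\ne0)\;\le\;\mathbb EZ_L\;\le\;e^{-\rho L/4}\,\epsilon_0^{-4dT}\;\le\;\epsilon_0^{dT}\;\le\;\frac\delta2 .\qquad∎
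$$

The two counts are $\tilde O\big(\frac d\rho\log\frac1\epsilon\log\frac1{\epsilon\tau}\big)$ and $\tilde O\big(\frac d{\rho\tau}\log\frac1\epsilon\log\frac1{\epsilon\tau}\big)$. These are the bounds of [3, Theorem 7], under the same local hypothesis.

**Remark 4** The larger scales served only to place $V_t$ inside a splittable set. If $\mathcal H$ itself is $(\rho,\epsilon/2,\tau)$-splittable, we may take $D=\{\epsilon/2\}$, and the same proof gives Theorem 3 with $T=1$.

## 3 Examples

From now on, $\mathcal H$ is the class of homogeneous linear separators in $\mathbb R^d$, $d\ge2$, whose VC dimension is $d$. A hypothesis is a unit vector $h$, and it gives $x$ the label $\mathbf 1(h\cdot x\ge0)$.

### 3.1 Linear separators under the uniform distribution

Let $\mathbb P$ be uniform on the unit sphere, so that hypotheses at angle $\theta$ are at distance $\theta/\pi$. Labels depend only on the direction of a point, so we may draw points from the standard Gaussian instead.

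The idea is to walk from a point to its negative, which reverses every label. At a point that fails to split $Q$, a large majority of the edges have both endpoints voting for one label. If the walk never meets a splitting point, this majority must reverse in a single step. But the two endpoints of a long edge rarely change their votes together.

**Theorem 5** *Under the uniform distribution, $\mathcal H$ is $\big(\rho,\epsilon,(1-2\rho)\epsilon/6\big)$-splittable for every $\rho<1/2$ and every $\epsilon$. In particular, it is $(1/4,\epsilon,\epsilon/12)$-splittable.*

*Proof.* Let $Q$ be a nonempty finite set of edges of length $>\epsilon$, and let $s$ be the probability that a random point $\rho$-splits it. Put $\gamma=1-2\rho$ and $n=\lceil2/(\gamma\epsilon)\rceil\le3/(\gamma\epsilon)$. For independent standard Gaussian vectors $U,W$, define
$$X_j=U\cos\frac{j\pi}n+W\sin\frac{j\pi}n,\qquad j=0,\ldots,n.$$
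Each $X_j$ is a standard Gaussian, and $X_n=-X_0$. Say that an edge *flips* at step $j$ if both endpoints give one label to $X_j$ and both give the other label to $X_{j+1}$. Lemma 6 below shows that this has probability at most $1/(n^2\epsilon)$.

A point that does not $\rho$-split $Q$ has a unique label under which more than $(1-\rho)|Q|$ edges survive. Call this its *majority label*. Suppose none of $X_0,\ldots,X_{n-1}$ $\rho$-splits $Q$. Almost surely, every endpoint gives opposite labels to $X_0$ and $X_n$, so $X_n$ also has a majority label, opposite to that of $X_0$. The majority label therefore changes at some step. The two majorities at that step share more than $\gamma|Q|$ edges, all of which flip.

Thus, almost surely,
$$
1\;\le\;\sum_{j=0}^{n-1}\left(\mathbf 1(X_j\ \rho\text{-splits }Q)+\frac{\#\{\text{edges of $Q$ that flip at step }j\}}{\gamma|Q|}\right).
$$
Taking expectations gives $1\le ns+1/(n\gamma\epsilon)\le ns+1/2$. Hence $s\ge1/(2n)\ge\gamma\epsilon/6$. ∎

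It remains to bound the chance that a single edge flips.

**Lemma 6** *For $n\ge2$, an edge $\{h,h'\}$ with angle $\theta>\pi\epsilon$ flips at any given step with probability at most $1/(n^2\epsilon)$.*

*Proof.* Rotating the pair $(U,W)$ preserves its distribution. We may therefore take the two points to be positive multiples of $U-aW$ and $U+aW$, where $a=\tan(\pi/2n)\le2/n$. A flip requires both labels to change, and in the same direction:
$$|h\cdot U|\le a|h\cdot W|,\qquad|h'\cdot U|\le a|h'\cdot W|,\qquad(h\cdot W)(h'\cdot W)>0.$$
This is impossible if $\theta=\pi$, so assume $\theta<\pi$. Given any $W$ satisfying the third condition, the first two confine $(h\cdot U,\,h'\cdot U)$ to a rectangle of area
$$4a^2(h\cdot W)(h'\cdot W)\;\le\;a^2\big((h+h')\cdot W\big)^2.$$
The pair $(h\cdot U,\,h'\cdot U)$ is independent of $W$. It is Gaussian with unit variances and correlation $\cos\theta$, so its density is at most $1/(2\pi\sin\theta)$. Averaging over $W$ and using $\|h+h'\|^2=4\cos^2(\theta/2)$,
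$$
\Pr(\text{flip})\;\le\;\frac{a^2\|h+h'\|^2}{2\pi\sin\theta}\;=\;\frac{a^2}{\pi\tan(\theta/2)}\;\le\;\frac{8}{\pi n^2\theta}\;<\;\frac1{n^2\epsilon}.\qquad∎
$$

### 3.2 Linear separators under other distributions

Suppose the data distribution $\mathbb P'$ satisfies $\mathbb P(A)/\lambda\le\mathbb P'(A)\le\lambda\mathbb P(A)$ for all measurable $A$, where $\mathbb P$ is uniform and $\lambda\ge1$. We transfer Theorem 5 by the change of measure used in [3].

**Corollary 7** *Under $\mathbb P'$, the class $\mathcal H$ is $(1/4,\epsilon,\epsilon/(12\lambda^2))$-splittable for every $\epsilon$. Any target can be learned to error $\epsilon$, with probability at least $1-\delta$, using*
$$O\Big(d\log\frac{d\lambda}{\epsilon\delta}\Big)\ \text{labels}\qquad\text{and}\qquad O\Big(\frac{\lambda^2d}{\epsilon}\log\frac{d\lambda}{\epsilon\delta}\Big)\ \text{unlabeled points.}$$

*Proof.* Edges longer than $\epsilon$ under $\mathbb P'$ are longer than $\epsilon/\lambda$ under $\mathbb P$. By Theorem 5, the points that $1/4$-split a finite set of such edges have $\mathbb P$-mass at least $\epsilon/(12\lambda)$, and so $\mathbb P'$-mass at least $\epsilon/(12\lambda^2)$. Now apply Remark 4 with $\rho=1/4$ and $\tau=\epsilon/(24\lambda^2)$. ∎

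This contains the $\tilde O(d\log^21/\epsilon)$ bound of [3], with one logarithm to spare.

## 4 Related work and open problems

The closest work is [3]. The splitting index, the lower bound, the algorithm, the observation that a fine cover retains a hypothesis near the target, and the change of measure all come from there. What we add is the product potential of Lemma 2 and the proof of Theorem 5. We know of no earlier proof of the constant splitting index for linear separators other than the projection argument of [3].

Potential functions have been used with splitting before. Tosh and Dasgupta [8] track the total length of surviving edges under a prior. Tosh and Hsu [9] extend this to noisy answers, with a potential that contracts in expectation. Those analyses concern different algorithms and an averaged index. The conversion from the original index in [8] takes two further lemmas and is stated for a class that is splittable as a whole. Taking a product over scales lets us use the original local hypothesis directly. For other developments of the splitting index, see [1] and [4, Section 7.2].

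The walk from a Gaussian vector to its negative, with a union bound over equal steps, is borrowed from Kindler and O'Donnell [6]. They used it to prove a case of Borell's isoperimetric inequality. In their setting a single function must change sign along the walk. Here the majority label can be undefined, and Lemma 6 shows that the walk often visits the region where it is.

We do not claim the nearly $d\log(1/\epsilon)$ label rate as new. Balcan and Long [2] obtain it efficiently for log-concave distributions. Sharma [7] obtains it, up to factors polylogarithmic in $d$, under much weaker assumptions but with far more unlabeled data.

Two questions remain. Can the factor $T$ in Theorem 3 be removed by an equally short argument when only neighborhoods of the target are splittable? And is there a substitute for the Gaussian walk that proves an analogue of Theorem 5 for all isotropic log-concave distributions?
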